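# NONSYMMETRIC POTENTIALS AND THE REACH OF THE POTENTIAL FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

The error-correction rule of the potential function method (the kernel perceptron) is studied on a set of $n$ inputs, without requiring the potential to be symmetric. Suppose that two different inputs never excite more than $t$ associative elements in common. For fixed $t$ and $N$, a potential is constructed which learns every classification depending on $N$ of the elements after $O(\log^{t+1}n)$ corrections, however many elements a single input excites. It is also proved that every family of classifications which some deterministic automaton learns with two errors is learned by a suitable potential with $O(\log^4 n)$ corrections.

These bounds hold with or without a dead zone in the sign detector. When there is a dead zone equal to a fixed fraction of the largest value of the potential, the gain from giving up symmetry is shown to be exponential. On the lines of a finite projective plane every symmetric potential, positive definite or not, then needs $\Omega(\sqrt n)$ corrections, whereas $O(\log^2 n)$ suffice without symmetry. Under the same condition there is a family, learnable with three errors, on which every potential needs $\Omega(n^{1/8})$ corrections. The lower bounds are not claimed for exact arithmetic with unrestricted real potentials.

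## 1. Statement of the Problem

**1. Teaching by correction of errors.** Let $X$ be a set of $n$ input situations. A *problem* is a division of all of $X$ into two classes, described by a function $y:X\to\{+1,-1\}$. The designer of an automaton knows a family of problems, but not which of them will be taught.

In the method of Aizerman, Braverman and Rozonoer [1], the automaton keeps a function $f$, initially zero, and classifies by its sign. If it errs on an example $z$, it adds $y(z)K(x,z)$ to $f(x)$. The *potential* $K$ is fixed before teaching begins. We call $z$ the *source* and $x$ the *receiver*.

In [1] the potential is a scalar product in a linearization space, and is therefore symmetric. Symmetry is retained even in the last section of [1], where the designer is otherwise allowed great freedom. The correction rule, however, makes sense for any real function $K\not\equiv0$. We ask what it can learn when all such functions are admitted.

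**2. The number of corrections.** Put $\|K\|=\max|K(x,z)|$ and fix $\theta\in[0,1]$. A correction is made at $z$ whenever $y(z)f(z)\le\theta\|K\|$. Thus $x_1,x_2,\dots$ is a possible sequence of corrections exactly when, with $y_j=y(x_j)$,

$$\sum_{i<j}y_iy_jK(x_j,x_i)\le\theta\|K\|\quad\text{for all }j. \tag{1}$$

Let $k_\theta(K,y)$ be the supremum of the lengths of such sequences. Clearly $k_0\le k_\theta\le k_1$.

The case $\theta=0$ is the rule of [1], a zero value being counted as an error. A positive $\theta$ is a dead zone, as in Novikoff's theorem [2]. Equivalently, $k_\theta$ is the greatest number of errors of the unmodified rule when it starts from an arbitrary function with $|f|\le\theta\|K\|$, the worst start being $f=-\theta\|K\|y$.

**3. Basic assumptions and results.** Let $\Phi$ be a system of subsets of $X$, called *elements*. One may think of the A-elements of a perceptron, each identified with the set of inputs that excite it. A problem *depends on $N$ elements* if $y(x)$ is determined by which of $N$ particular elements contain $x$. These defining elements are not known to the automaton.

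We assume that $X$ is divided into *groups* so that:

(I) two points from different groups lie together in at most $t$ elements;

(II) in each group, each element either contains at most one point or omits at most one point.

In the main case the groups are single points. Then (II) holds automatically, and (I) says that two different inputs excite at most $t$ common elements. The lines of a projective plane satisfy this with $t=1$. Sparse random systems also satisfy it: if each of $M$ elements contains each point independently with probability $p$, and $Mp^2\le n^{-\delta}$, then (I) fails with probability at most $n^{2-\delta(t+1)}$. Larger groups are needed only in section 5.

For the perceptron potential, the estimate of [1] is proportional to the greatest number of elements excited by *one* input. Theorem 1 replaces this quantity by the number excited by *two different* inputs, and needs no margin. Theorems 2 and 3 show, for $\theta>0$, that symmetry has to be given up for this and that "two" cannot be replaced by "three." Theorem 4 bounds the possible gain. Theorem 5 compares the method with all deterministic automata. For $\theta=1$ the comparison is as follows.

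| Errors of the best automaton | Best symmetric potential | Best potential |
|---|---|---|
| 1 | at most 30 | at most 30 |
| 2 | can exceed $\sqrt n$ | $O(\log^4 n)$ |
| 3 | can exceed $\sqrt n$ | can be $\Omega(n^{1/8})$ |

Such families are easy for other algorithms, for instance those of Littlestone [3]. The question here is the power of the additive rule.

The standard estimates for this rule assume a scalar product [1, 2, 4]. Limits on the dimension and margin of linearization spaces were found in [5–7]. In particular, the lines of a projective plane require dimension at least of order $n^{1/4}$ [6]. Recent work exhibits families which require large dimension but are learned by statistical queries or by neural networks [8, 9]. Indefinite symmetric kernels were studied in [10]. Nonsymmetric similarities are admitted by Balcan, Blum and Srebro [11], who use unlabelled points to build a new feature space, and by the least squares method of [12]. We know of no earlier result showing that the error-correction rule itself gains from a lack of symmetry.

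**4. Energy.** For a probability distribution $p$ on $X$, define

$$E(p)=\sum_{x,z}p(x)p(z)\,y(x)y(z)K(x,z).$$

The argument of [1, 2] can be stated in these terms. If $K$ is positive semidefinite and $\gamma>0$, then

$$E(p)\ge\gamma\|K\|\ \text{ for all }p\quad\Longrightarrow\quad k_1(K,y)\le 3/\gamma. \tag{2}$$

Indeed, if $p$ is the empirical distribution of $j$ corrections, summing (1) gives $j^2E(p)\le3j\|K\|$.

On the projective plane no potential, symmetric or not, keeps $E(p)$ above $\|K\|/\sqrt n$ for all lines and all $p$ (section 4). A different reason for convergence is therefore needed.

## 2. Algorithm

The correction rule is left as it is; only the potential is new. We first explain it for a single element.

Mark each point of the element independently as *rare*, with probability $1/(r+1)$, or otherwise as *common*. Let the influence of a source on a receiver be given by the table

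| | common source | rare source |
|---|---|---|
| common receiver | $1$ | $0$ |
| rare receiver | $-2r$ | $r^2$ |

This table has two properties.

First, its mean for two different points is $(r^2-2r^2+r^2)/(r+1)^2=0$. Elements that contain only a small part of the corrections will therefore contribute only noise.

Second, suppose that $u$ common and $v$ rare corrections have been made in the element, all in one class. A common receiver of that class is helped by the amount $u$, and a rare one by $r^2v-2ru$. The latter is negative only while $v<2u/r$. So an element that contains many corrections of one class helps nearly all of them, whatever their order and marks.

The symmetric part of the table is degenerate, and the second property comes from its triangular form. There is an analogy with hypocoercivity [13], although no result of that theory is used.

We now give the full construction. For $H\subset\Phi$, let $S_H$ be the set of points lying in every element of $H$, with $S_\varnothing=X$. If $|H|=s\le t$, we call $H$ a *cell of level $s$*, and say that it contains the points of $S_H$. By (I), two points from different groups lie together in at most $2^t$ cells.

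Put $a=64\cdot2^tN$ and $d_0=B_{-1}=1$. For $s=0,\dots,t$ put

$$r_s=ad_s,\qquad W_s=r_s^2B_{s-1},\qquad B_s=r_s^2W_s,\qquad d_{s+1}=aB_s. \tag{3}$$

All these sequences increase. Further, put

$$B=B_t,\qquad b=2^tB,\qquad \mu=10Nb^2,$$

$$h=\lceil aB^2\mu\ln4n\rceil,\qquad g=(t+2)h,\qquad k=\mu g^{t+1},\qquad \Lambda=\frac{k}{5Nb}. \tag{4}$$

For every cell $H$, of level $s$, and every $x\in S_H$, choose a mark, rare with probability $1/(r_s+1)$. All marks are independent, so a point has separate marks in different cells. For $x,z\in S_H$, let $G_H(x,z)$ be $W_s$ times the entry of the table, with $r=r_s$, for receiver $x$ and source $z$. Then $|G_H|\le B_s$, and $G_H(x,z)$ has mean zero when $x\ne z$.

The potential is

$$K(x,z)=\begin{cases}k,&x=z,\\ \Lambda,&x\ne z\text{ in the same group},\\ \displaystyle\sum_{H:\ x,z\in S_H}G_H(x,z),&x,z\text{ in different groups}.\end{cases} \tag{5}$$

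It is integer-valued. In the last case $|K(x,z)|\le b\le\Lambda\le k$, so $\|K\|=k$.

## 3. Convergence of the Algorithm in a Finite Number of Steps

**Theorem 1.** Let $t,N\ge1$, and let $\Phi$ satisfy (I) and (II). With probability at least $1-(4n)^{-k}$ over the marks, the potential (5) satisfies

$$k_1(K,y)<k$$

simultaneously for all problems $y$ that depend on at most $N$ elements. Here

$$k=\|K\|\le CN^c(\ln4n)^{t+1},$$

where $C$ and $c$ depend only on $t$.

The estimate of $k$ follows from (4), since (3) gives $B=a^{6\cdot5^t-2}$.

The idea of the proof is to find, in a supposed sequence of $k$ corrections, a cell of the highest possible level that contains many of them. Almost all its corrections belong to one class. The cell then helps them by more than all the other cells can hinder them, and this contradicts (1).

For a sequence $x_1,\dots,x_k$ we count *terms* with multiplicity, and write $n_H$ for the number of terms in $S_H$. Call the sequence *scattered* if no group contains more than $\mu$ terms. An element is *heavy* if it contains at least $k/h$ terms. A cell is *heavy* if all its elements are heavy, and *light* otherwise. Thus the cell $\varnothing$ is heavy, and a light cell has $n_H<k/h$.

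**Lemma 1.** With probability at least $1-(4n)^{-k}$, the following holds for every scattered sequence, all signs $y_1,\dots,y_k$, and every set $I\subset\{1,\dots,k\}$:

$$Z=\sum_{H\text{ light}}\ \sum y_iy_jG_H(x_j,x_i)\ge-k^2. \tag{6}$$

The inner sum is over pairs $i<j$ with $j\in I$ for which $x_i,x_j$ lie in $S_H$ and in different groups.

**Proof of lemma 1.** Fix the sequence, the signs and $I$. Then $Z$ has mean zero.

For a light cell $H$ and $x\in S_H$, let $c(x,H)$ be the number of terms equal to $x$, multiplied by the number of terms in $S_H$ outside the group of $x$. Changing the mark of $x$ in $H$ changes $Z$ by at most $2Bc(x,H)$. We have

$$c(x,H)\le\mu k/h,\qquad \sum_{x,H}c(x,H)\le2^tk^2.$$

We use McDiarmid's inequality [14]: if changing the $l$th of several independent variables changes $Z$ by at most $c_l$, then $\Pr(Z\le\mathbb EZ-w)\le\exp(-2w^2/\sum c_l^2)$. It gives

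$$\Pr(Z\le-k^2)\le\exp\left(-\frac{kh}{2^{t+1}B^2\mu}\right)\le(4n)^{-2k}.$$

There are at most $(4n)^k$ choices of the sequence, the signs and $I$. Q.E.D.

**Proof of theorem 1.** Fix marks for which (6) holds. Suppose that a problem depending on at most $N$ elements admits $k$ corrections. Then

$$\sum_{i<j}y_iy_jK(x_j,x_i)\le k\qquad(j=1,\dots,k). \tag{7}$$

*a) The sequence is scattered.* By (II), all points of a group have the same class, apart from at most $N$ points, which we call *exceptional*. Let $m$ be the greatest number of terms at one point and $\nu$ the greatest number in one group. Put $\rho=k/\Lambda=5Nb$.

Apply (7) at the last occurrence of a point that occurs $m$ times. This gives $(m-1)k-\Lambda\nu-bk\le k$, so

$$m\le b+2+\nu/\rho.$$

Next apply (7) at the last nonexceptional term of a group with $\nu$ terms. This gives $(\nu-Nm-1)\Lambda-Nm\Lambda-bk\le k$, so

$$\nu\le2Nm+1+(b+1)\rho.$$

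If there is no nonexceptional term, then $\nu\le Nm$ and this inequality still holds.

Since $(2Nm+1)/\rho\le m/2$, the two inequalities give $m\le4b+6\le5b$. Substitution then gives $\nu\le10Nb^2=\mu$. Hence

$$m\le5b,\qquad \nu\le\mu. \tag{8}$$

*b) There are few heavy cells.* Take a collection of at most $g$ elements, and let $D_j$ be the number of them containing $x_j$. By (I), any $t+1$ elements meet in a subset of one group. Therefore

$$\sum_j\binom{D_j}{t+1}\le\mu g^{t+1}=k. \tag{9}$$

If the collection consisted of $g$ heavy elements, then $\sum D_j\ge gk/h=(t+2)k$. But $D_j\le t+\binom{D_j}{t+1}$, so (9) gives $\sum D_j\le(t+1)k$. Consequently there are fewer than $g$ heavy elements, and at most $g^t$ heavy cells.

Now take the collection of all heavy elements. The term $x_j$ lies in at most $2^t+2^{t+1}\binom{D_j}{t+1}$ heavy cells. By (9),

$$\sum_{H\text{ heavy}}n_H\le3\cdot2^tk. \tag{10}$$

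*c) Choice of a cell.* Let $\sigma\le t$ be the greatest level at which some cell $H_0$ has $n_{H_0}\ge k/d_\sigma$. Such a level exists because $d_0=1$. The cell $H_0$ is heavy because $d_\sigma\le h$. Moreover,

$$n_H<k/d_{s+1}\quad\text{whenever }|H|=s+1,\ \ \sigma\le s\le t. \tag{11}$$

For $s<t$ this follows from the choice of $\sigma$. For $s=t$ it follows from $n_H\le\mu<k/d_{t+1}$.

Let $H$ be a heavy cell of level $s\ge\sigma$. Call a term in $S_H$ *regular for $H$* if it lies in none of the defining elements that do not belong to $H$. All regular terms have the same class. By (11), at most $Nk/d_{s+1}$ terms in $S_H$ are irregular.

For a regular term $j$, let $u$ and $v$ be the numbers of earlier regular terms marked common and rare in $H$. Put

$$T_H(j)=\begin{cases}u,&x_j\text{ common in }H,\\ r_s^2v-2r_su,&x_j\text{ rare in }H.\end{cases}$$

Thus $W_sT_H(j)$ is the sum of $y_iy_jG_H(x_j,x_i)$ over all earlier regular terms $i$.

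*d) Many terms are helped.* Along the rare regular terms of $H$, the number $v$ takes the values $0,1,2,\dots$ once each. Hence at most $2n_H/r_s+1$ terms have $T_H(j)<0$.

Call a term *bad* if $T_H(j)<0$ for some heavy cell $H$ of level at least $\sigma$ for which it is regular. By (10), the number of bad terms is at most $6\cdot2^tk/r_\sigma+g^t$.

Put $\tau=k/(8d_\sigma)$. Among the regular terms of $H_0$, at most $\tau+1$ common ones have $T_{H_0}(j)<\tau$. A rare one with this property has $v<\tau+2k/r_\sigma$, so there are at most $\tau+2k/r_\sigma+1$ of them.

Let $I$ be the set of regular terms of $H_0$ that are not bad and satisfy $T_{H_0}(j)\ge\tau$. Then

$$|I|\ge8\tau-\frac{Nk}{d_{\sigma+1}}-\frac{(6\cdot2^t+2)k}{r_\sigma}-(g^t+2)-2\tau\ge3\tau. \tag{12}$$

Here each of the three middle quantities is at most $\tau$, because $d_{\sigma+1}\ge8Nd_\sigma$, $r_\sigma\ge64\cdot2^td_\sigma$, and $\mu g\ge24d_\sigma$, respectively.

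*e) Summation.* Sum (7) over $j\in I$. The right side is at most $k^2$. We divide the left side into four parts.

1. *Pairs in one group.* Such a pair contributes negatively only if its classes differ, in which case one of its terms is exceptional. By (8) there are at most $kNm\le\rho k$ such pairs, each contributing $-\Lambda$. This part is at least $-k^2$.

In the other three parts the pairs lie in different groups, and we expand $K$ over cells by (5).

2. *Light cells.* By (8) and Lemma 1, this part is at least $-k^2$.

3. *Heavy cells of level below $\sigma$.* A pair lies in at most $2^t$ cells, so this part is at least $-2^tB_{\sigma-1}k^2$.

4. *Heavy cells of level $s\ge\sigma$.* Compare the contribution of such a cell $H$ with $W_s\sum T_H(j)$, summed over those $j\in I$ that are regular for $H$. They differ in two ways:

   - Pairs containing an irregular term are omitted from $T_H$. There are at most $n_HNk/d_{s+1}$ of them, each of size at most $B_s$.
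   - Pairs in one group are included in $T_H$. There are at most $n_H\mu$ of them, each of size at most $B$.

   By (3), (4) and (10), the total difference over all these cells is at most
   $$3\cdot2^tk\left(\frac{Nk}{a}+\mu B\right)\le k^2.$$
   All the $T_H(j)$ involved are nonnegative, since $I$ contains no bad term. By (12), the cell $H_0$ alone supplies at least
   $$3\tau^2W_\sigma=\tfrac3{64}a^2B_{\sigma-1}k^2.$$

Combining the four parts and dividing by $k^2$, we obtain

$$\tfrac3{64}a^2B_{\sigma-1}\le4+2^tB_{\sigma-1}.$$

This is false for $a\ge64\cdot2^t$. Q.E.D.

**Remark 1.** Each sum $Z$ in (6) involves at most $2^tk^2$ marks. It is therefore enough that any $2^tk^2$ of the marks be independent.

**2.** Theorems 2–4 of [1], on convergence with random examples and on the termination of teaching, use the potential only through a finite bound on the number of corrections. They apply to (5), under the same conditions on the statistics of the examples.

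**3.** The constants are very large and grow rapidly with $t$. The theorem is an asymptotic statement for fixed $t$.

## 4. Lower Bounds for the Number of Corrections

Throughout this section $\theta>0$, and the potential is scaled so that $\|K\|=1$.

**Lemma 2.** Let $\gamma>0$. Suppose that a distribution $p$ satisfies

$$\sum_xp(x)y(x)y(z)K(x,z)\le\gamma$$

for every $z$ in its support. Then $k_\theta(K,y)>\theta/\gamma$.

**Proof of lemma 2.** After $j\le\theta/\gamma$ corrections at points of the support, the $p$-average of $yf$ is at most $j\gamma\le\theta$. Some point of the support therefore admits another correction. Q.E.D.

**Theorem 2.** Let $X$ be a projective plane of order $q$, so that $n=q^2+q+1$. Consider the problems of separating a line from its complement. For every symmetric potential there is such a problem with

$$k_\theta(K,y)>\theta(q+1)\ge\theta\sqrt n.$$

For the same family, Theorem 1 with $t=N=1$ gives a nonsymmetric potential with $k_1=O(\log^2n)$.

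**Proof of theorem 2.** Choose $\alpha,\beta>0$ with $\alpha/\beta=q+\sqrt q$ and $(q+1)\alpha+q^2\beta=1$. For a line $\ell$, let $w_\ell$ equal $\alpha$ on $\ell$ and $-\beta$ elsewhere. Then $p_\ell=|w_\ell|$ is a distribution, and its energy in the problem $\ell$ is $w_\ell^{\mathsf T}Kw_\ell$.

Of two different points, one line contains both, $2q$ lines contain exactly one, and $q^2-q$ contain neither. Hence, for $x\ne z$,

$$\sum_\ell w_\ell(x)w_\ell(z)=\alpha^2-2q\alpha\beta+(q^2-q)\beta^2=0.$$

On the diagonal,

$$\sum_\ell w_\ell(x)^2=(q+1)\alpha^2+q^2\beta^2\le\alpha\le\frac1{q+1}.$$

Averaging over the $n$ lines shows that $E(p_\ell)\le1/(q+1)$ for some $\ell$. Symmetry has not yet been used.

In this problem, let $p$ minimize $E$ over all distributions. We use the classical property of equilibrium distributions in potential theory. Since $K$ is symmetric, the sum in Lemma 2 is half the partial derivative of $E$ with respect to $p(z)$. At a minimum it is constant on the support of $p$. Its $p$-average is $E(p)\le1/(q+1)$, so Lemma 2 applies with $\gamma=1/(q+1)$. Q.E.D.

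**Remark.** Before rescaling, an integer-valued potential has $k_0=k_\theta$ for all $\theta<1/\|K\|$. Thus, for the unmodified rule of [1], every symmetric integer-valued potential satisfies $k_0\|K\|\ge q+1$ on some line. For the potential (5) this product is $O(\log^4n)$.

For potentials without symmetry we need a different necessary condition. Put

$$\Delta(p)=\sum_zp(z)\Big|\sum_xp(x)y(x)K(x,z)\Big|.$$

**Lemma 3.** If $\kappa=k_\theta(K,y)$ is finite, then for every distribution $p$,

$$\Delta(p)\ge\left(\frac{\theta}{2\kappa+\theta}\right)^2.$$

**Proof of lemma 3.** Put $\varepsilon=\theta/(2\kappa+\theta)$ and suppose that $\Delta(p)<\varepsilon^2$. Let $S$ be the set of $z$ at which the inner sum has absolute value at most $\varepsilon$. By Markov's inequality, $p(S)\ge1-\varepsilon$.

Restricting the inner sum to $x\in S$ changes it by at most $\varepsilon$. Thus $p$, conditioned on $S$, satisfies Lemma 2 with $\gamma=2\varepsilon/(1-\varepsilon)=\theta/\kappa$. This gives $k_\theta>\kappa$, a contradiction. Q.E.D.

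**Theorem 3.** Let $X=\mathbb F_q^2$, with $q\ge3$ and $n=q^2$. Consider the problems of separating the graph of a polynomial of degree at most two from its complement. For every potential there is such a problem with

$$k_\theta(K,y)\ge\frac\theta2\left(n^{1/8}-1\right).$$

Any three different points lie on at most one of these graphs. So (I) cannot be replaced by the corresponding condition on triples.

**Proof of theorem 3.** We use a second moment argument of the kind familiar from statistical query lower bounds [15]. Choose the polynomial $P$ uniformly at random. Let $p$ be uniform on the $2q$ points of the graphs of $P$ and $P+1$, which belong to opposite classes.

Fix $\xi_0\in\mathbb F_q$ and $e\in\{0,1\}$, and put $z=(\xi_0,P(\xi_0)+e)$. The inner sum in $\Delta(p)$ is

$$\frac1{2q}\sum_{\xi\in\mathbb F_q}\Big[K\big((\xi,P(\xi)),z\big)-K\big((\xi,P(\xi)+1),z\big)\Big].$$

Given $P(\xi_0)$, the other values of $P$ are uniform and pairwise independent. The brackets with $\xi\ne\xi_0$ therefore have mean zero and are uncorrelated, while the bracket with $\xi=\xi_0$ is constant. Each bracket has absolute value at most 2.

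The mean square of the whole expression is thus at most $1/q$. Hence $\Delta(p)\le q^{-1/2}$ for some $P$, and Lemma 3 gives the result. Q.E.D.

The next theorem shows that the gap in Theorem 2 is close to the largest possible. If any potential learns a family with polylogarithmically many corrections at $\theta=1$, then a scalar product learns it with $\sqrt n$ corrections, up to logarithmic factors.

**Theorem 4.** If some potential has $k_1\le\kappa$ on every problem of a family, then some positive semidefinite potential has $k_1\le3(2\kappa+1)^2\sqrt n$ on every problem of that family.

**Proof of theorem 4.** Put $K'=\frac12(\mathrm{Id}+KK^{\mathsf T}/n)$. This matrix is positive semidefinite, and $\|K'\|\le1$. For $w(x)=p(x)y(x)$, the Cauchy–Schwarz inequality and Lemma 3 give

$$w^{\mathsf T}K'w=\frac12\left(|w|^2+\frac{|K^{\mathsf T}w|^2}{n}\right)\ge\frac{|w|\,|K^{\mathsf T}w|}{\sqrt n}\ge\frac{\Delta(p)}{\sqrt n}\ge\frac1{(2\kappa+1)^2\sqrt n}.$$

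It remains to apply (2). Q.E.D.

## 5. Comparison with Arbitrary Automata. The Perceptron

Consider any deterministic automaton which names the class of each example and is then told the correct class. It *learns a family with $L$ errors* if it errs at most $L$ times for every problem of the family and every sequence of examples. The least such $L$ is the Littlestone dimension of the family [3].

**Theorem 5.** Let $F$ be a family of problems on $n$ points.

a) If some automaton learns $F$ with one error, there is a positive semidefinite potential with $k_1\le30$ on all of $F$.

b) If some automaton learns $F$ with two errors, there is a potential with $k_1\le C(\ln4n)^4$ on all of $F$, where $C$ is an absolute constant.

c) The families of Theorems 2 and 3 are learned with two and three errors, respectively. Hence, for $\theta=1$, the potential in b) cannot be required to be symmetric, and b) does not extend to three errors.

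**Proof of theorem 5.** Let $\eta(x)$ be the answer of the automaton when $x$ is the first example. Replace each $y$ by $-\eta y$, and each potential by $\eta(x)\eta(z)K(x,z)$. This preserves (1), the norm and positive semidefiniteness. We may therefore assume that the first answer is always $-1$.

Identify each problem with its positive class $A$, and put $F_x=\{A\in F:x\in A\}$. Once the automaton has made all its permitted errors, at most one problem can agree with the examples shown. Otherwise a further error could be forced.

*Part a).* Here $|F_x|\le1$ for all $x$. Take $K(x,z)=1+|F_x\cap F_z|$, which is positive semidefinite and has $\|K\|\le2$. In the problem $A$, with $\alpha=p(A)$,

$$E(p)\ge(2\alpha-1)^2+\alpha^2\ge\tfrac15.$$

Now (2) gives $k_1\le30$.

*Part b).* Show the automaton $x$ as a positive example, and then show $z$. The problems on which it errs a second time form either $F_x\cap F_z$ or $F_x\setminus F_z$. Therefore

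$$\min\big(|F_x\cap F_z|,\ |F_x\setminus F_z|\big)\le1\quad\text{for all }x,z. \tag{13}$$

Points with equal $F_x$ may be identified, since a potential on the quotient lifts to $X$ with the same bound. So assume that the sets $F_x$ are distinct.

Make each point with $|F_x|\le3$ a group by itself. For the other points write $x\sim z$ if $|F_x\cap F_z|\ge2$. By (13),

$$x\sim z\quad\Longrightarrow\quad|F_x\setminus F_z|\le1\ \text{ and }\ |F_z\setminus F_x|\le1. \tag{14}$$

If $x\sim z$ and $x\sim z'$, then $|F_z\cap F_{z'}|\ge|F_x|-2\ge2$. Thus $\sim$ is an equivalence relation, and we take its classes as the remaining groups. The system $\Phi=F$ then satisfies (I) with $t=3$.

To check (II), suppose that $A$ contains two points $x,x'$ of a group and omits two others, $z,z'$. Interchanging $x$ and $x'$ if necessary, choose $A'\in F_{x'}\setminus F_x$. Then $A'\ne A$. By (14),

$$F_x\setminus F_z=F_{x'}\setminus F_z=\{A\}.$$

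Hence $A'\in F_z$, and (14) gives $F_z\setminus F_x=\{A'\}$. So

$$F_z=(F_x\setminus\{A\})\cup\{A'\}.$$

The same reasoning gives the same expression for $F_{z'}$, contrary to distinctness. Theorem 1 now applies with $t=3$ and $N=1$.

*Part c).* Let the automaton answer $-1$ except at points already known to be positive. Two different positive points determine a line, and three determine the polynomial. From then on it can answer correctly. Q.E.D.

For a perceptron with zero-one A-elements, the potential of [1] counts the elements excited by both arguments. On the projective plane this count is $q+1$ on the diagonal and $1$ everywhere else. The potential thus records nothing about which points are collinear, and Theorem 2 shows that, for fixed $\theta>0$, no symmetric replacement avoids $\Omega(\sqrt n)$ corrections.

The potential (5) instead keeps two accumulators for each cell, one for common and one for rare sources. A receiver reads them with weights different from those with which it writes to them. We may summarize the consequences as follows.

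1. For fixed overlap $t$, the additive rule can learn any function of $N$ elements with a number of corrections polynomial in $N$ and $\log n$, regardless of how many elements each input excites.

2. With a dead zone, the symmetry condition of [1] can cost a factor of order $\sqrt n/\log^2n$.

3. With a dead zone, symmetric potentials learn all families of Littlestone dimension $L$ with polylogarithmically many corrections exactly when $L\le1$. Arbitrary potentials do so exactly when $L\le2$.

We have not determined whether the lower bounds persist at $\theta=0$ for real potentials of unlimited precision. The best power of the logarithm in Theorem 1, and its best dependence on $t$, also remain open.

## LITERATURE CITED

1. M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer, Theoretical foundations of the potential function method in pattern recognition learning, Avtomatika i Telemekhanika, 25, 6, 917–936 (1964).
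2. A. B. J. Novikoff, On convergence proofs on perceptrons, Proc. Symposium on the Mathematical Theory of Automata, 12, 615–622 (1962).
3. N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning, 2, 285–318 (1988).
4. M. Mohri and A. Rostamizadeh, Perceptron mistake bounds, arXiv:1305.0208 (2013).
5. S. Ben-David, N. Eiron, and H. U. Simon, Limitations of learning via embeddings in Euclidean half spaces, J. Machine Learning Research, 3, 441–461 (2002).
6. N. Alon, S. Moran, and A. Yehudayoff, Sign rank versus VC dimension, Proc. COLT (2016); arXiv:1503.07648.
7. P. Kamath, O. Montasser, and N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, Proc. COLT (2020); arXiv:2003.04180.
8. S. Patel, A separation between distribution-free SQ learning and dimension complexity, arXiv:2609.19780 (2026).
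9. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features, arXiv:2612.26136 (2026).
10. B. Haasdonk, Feature space interpretation of SVMs with indefinite kernels, IEEE Trans. Pattern Analysis and Machine Intelligence, 27, 4 (2005).
11. M.-F. Balcan, A. Blum, and N. Srebro, A theory of learning with similarity functions, Machine Learning, 72 (2008); Improved guarantees for learning via similarity functions, Proc. COLT (2008).
12. M. He, F. He, L. Shi, X. Huang, and J. A. K. Suykens, Learning with asymmetric kernels: least squares and feature interpretation, arXiv:2202.01397 (2022).
13. C. Villani, Hypocoercivity, Memoirs Amer. Math. Soc., 202, 950 (2009).
14. C. McDiarmid, On the method of bounded differences, Surveys in Combinatorics, Cambridge University Press, 148–188 (1989).
15. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, Proc. STOC (1994).
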